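# Safe Dual Ascent with Many Smooth Constraints at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual method is *safe* if the Lagrangian minimizer of every multiplier it tries is feasible. For a smooth strongly convex objective and one smooth constraint, Usmanova and Levy showed that safe dual ascent converges linearly. We determine the complexity of this problem for any number $m$ of unknown smooth convex constraints on $\mathbb R^d$, when only the constraint values at the Lagrangian minimizer are observed. We assume neither linear independence of the constraints nor strong concavity of the dual.

With exact values, $\tilde O(\min\{m,d,\varepsilon^{-1/3}\})$ safe queries give a feasible $\varepsilon$-optimal point. With noise of level $\sigma$, $\tilde O(\varepsilon^{-1/2}+\sigma^2\varepsilon^{-2})$ safe queries suffice. The first bound is optimal among deterministic methods, and the noise term is optimal among all methods, even if unsafe queries are allowed. For a fixed condition number, safety therefore costs at most logarithmic factors. With exact values, the safe method is also faster than accelerated dual gradient ascent.

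## 1 Introduction

**Motivation.** Many systems are steered through Lagrange multipliers. A grid operator posts congestion prices, and consumers choose their loads. An engineer sets penalty weights, and a black-box solver returns a controller. The response to each multiplier is deployed, so it has to satisfy the constraints. Often the only measurement is how much slack each constraint has left. The task is to reach optimal multipliers quickly without ever provoking an infeasible response.

**Existing work.** Most safe optimization methods choose the primal point directly, as SafeOpt (Sui et al., 2015) and log-barrier SGD (Usmanova et al., 2024) do. Usmanova and Levy (2025) gave a safe dual method for one smooth constraint. For a strongly convex objective it makes $O(\log\frac1\varepsilon)$ dual updates and uses $\tilde O(\varepsilon^{-2})$ samples. They handle several constraints by smoothing their maximum, which costs a further factor $1/\varepsilon$. Hamoud et al. (2025) treat one slowly changing constraint.

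Safe multipliers also appear in network pricing. Turan and Alizadeh (2022) obtain $O(\sqrt T)$ regret for linear constraints with a known 0/1 matrix. They leave acceleration, general matrices and uncertain constraints open. Turan et al. (2023) obtain $O(\log T)$ regret when the feasible set is known, the whole response is observed and the Hessians are Lipschitz.

Without safety, accelerated dual gradient ascent needs $O(\varepsilon^{-1/2})$ queries (Necoara and Nedelcu, 2014). Faster rates are known when the oracle is linear. Examples are quadratics of bounded trace (Liu et al., 2023) and matrix games (Karmarkar et al., 2025, 2026; lower bounds by Kornowski and Shamir, 2025). These methods do not keep their queries safe, and our oracle is nonlinear.

**Research motivation.** Usmanova and Levy ask whether dual steps can be confined to multipliers with a feasible response, and they settle the case of one constraint. We ask: *can this be done for any number of constraints, and what does it cost compared with the best unrestricted method?*

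**Challenge in safety with several constraints.** For one constraint, the safe multipliers form a ray and the dual is locally strongly concave. Both facts fail in general. Lowering one multiplier can use up the slack of another constraint, so the dual gradient can point out of the safe region. Dependent constraints make the dual flat in unknown directions. A method may then have to move the multiplier a constant distance, while Lipschitz continuity certifies only steps as short as the smallest slack.

**Our contribution.** We give a safe method for any number of smooth convex constraints and prove matching lower bounds (Table 1). It has two parts.

1. An outer loop alternates a proximal step, measured by the dual function's own Bregman divergence, with a repair step that only raises multipliers. The sublevel set of each proximal problem is safe, however far it extends in flat directions.
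2. An inner solver learns the curved directions by probing segments with doubling steps. A probe either certifies an accelerated step or finds a new curved direction before reaching the boundary. A regularizer that remembers the running maximum of each coordinate limits how often the second outcome occurs.

| Method | Constraints | Safe | Exact dual queries |
|---|---|---|---|
| Accelerated dual gradient | many | no | $O(\varepsilon^{-1/2})$ |
| Turan and Alizadeh | known 0/1 matrix | yes | $\mathrm{poly}(m)\,\varepsilon^{-2}$ |
| Turan et al. | known convex set | yes | $\tilde O(\varepsilon^{-1})$ |
| Usmanova and Levy | one, unknown | yes | $O(\log\frac1\varepsilon)$ |
| Usmanova and Levy, smoothed maximum | many, unknown | yes | $\tilde O(\varepsilon^{-1})$ |
| **This work** | many, unknown | yes | $\tilde O(\min\{m,d,\varepsilon^{-1/3}\})$ |
| **Lower bound** | many, unknown | not required | $\Omega(\min\{m,d,\varepsilon^{-1/3}\})$ |

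*Table 1: Strongly convex objectives, with condition numbers fixed. The second and third rows are read off from regret bounds. The first two rows do not need a smooth objective.*

The results have limitations. We assume exact Lagrangian minimizers and count only dual queries. Our bounds contain a large polynomial in the condition number, which we have not optimized; Theorem 11 shows that some polynomial dependence is necessary. The lower bound for exact values concerns deterministic methods. The noisy bound is shown to be tight only for $\sigma\gtrsim\varepsilon^{3/4}$.

## 2 Problem Formulation

We consider
$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,$$
with unknown $f$ and $g=(g_1,\dots,g_m)$, and with optimal value $f^*$. For $\lambda\in\mathbb R^m_+$ put
$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle,\qquad x_\lambda=\arg\min_x\mathcal L(x,\lambda),\qquad s(\lambda)=-g(x_\lambda).$$
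We call $s(\lambda)$ the *slack*, and we call $\lambda$ *safe* if $s(\lambda)\ge0$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

**Feedback.** A query $\lambda\ge0$ returns $s(\lambda)$ plus noise. Given the past, each noise coordinate has mean zero and is $\sigma$-sub-Gaussian. Feedback is *exact* if $\sigma=0$. The method does not see $x_\lambda$, $f(x_\lambda)$ or any gradient.

**Assumptions.** All constants below are known to the method.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $M_f$-smooth. Each $g_i$ is convex, $M_g$-smooth and $L_g$-Lipschitz.

**Assumption 2.** We know $\lambda^0\ge0$ with $s(\lambda^0)\ge\alpha\mathbf 1$, $\alpha>0$, and $\langle\lambda^0,s(\lambda^0)\rangle\le\Delta_0$.

Let $L=L_g^2/\mu$. After enlarging $\Delta_0$ we may assume $\Delta_0\ge\alpha^2/L$. Define
$$\Lambda=\frac{8\Delta_0}{\alpha},\qquad M=M_f+\Lambda M_g,\qquad\kappa=\frac M\mu,\qquad\chi=\frac{\kappa L\Delta_0}{\alpha^2}.$$
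Then $\chi\ge\kappa\ge1$. The *condition number* $\chi$ involves no singular value of the constraint Jacobian.

**Optimality criterion and sample complexity.** A multiplier $\lambda$ is an *$\varepsilon$-solution* if it is safe and $f(x_\lambda)-f^*\le\varepsilon$. We assume $0<\varepsilon\le\Delta_0$. Sample complexity is the number of queries. The notation $\tilde O$ hides powers of logarithms of $m$, $\Delta_0/\varepsilon$ and the inverse failure probability.

## 3 Preliminaries

**Duality.** Let $\phi(\lambda)=-\mathcal L(x_\lambda,\lambda)$ be the negated dual function, which is convex. Its Bregman divergence is
$$D(\lambda,u)=\phi(\lambda)-\phi(u)-\langle s(u),\lambda-u\rangle .$$
Let $G_u\in\mathbb R^{m\times d}$ be the Jacobian of $g$ at $x_u$, and put $\|v\|_u=\|G_u^\top v\|$. This seminorm is unknown to the method and may be degenerate. The next lemma takes the place of strong concavity.

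**Lemma 3.** For all $\lambda,u,\nu\ge0$:

(a) $\frac\mu2\|x_\lambda-x_u\|^2\le D(\lambda,u)\le\frac1{2\mu}\|\lambda-u\|_u^2\le\frac L2\|\lambda-u\|_1^2$;

(b) $\|\lambda-u\|_u^2\le2M\,D(\lambda,u)$ if $\|\lambda\|_1\le\Lambda$;

(c) $\alpha\|\nu\|_1\le\langle s(u),\nu\rangle+\|x_u-x_{\lambda^0}\|\,\|\nu\|_u$.

**Proof.** We have $D(\lambda,u)=\mathcal L(x_u,\lambda)-\min_x\mathcal L(x,\lambda)$ and $\nabla_x\mathcal L(x_u,\lambda)=G_u^\top(\lambda-u)$. So (a) follows from strong convexity of $\mathcal L(\cdot,\lambda)$ and $\|v\|_u\le L_g\|v\|_1$, and (b) follows from its $M$-smoothness. For (c), convexity gives
$$-\alpha\|\nu\|_1\ge\langle\nu,g(x_{\lambda^0})\rangle\ge-\langle\nu,s(u)\rangle+\langle G_u^\top\nu,x_{\lambda^0}-x_u\rangle.\qquad\blacksquare$$

Two consequences are
$$\|s(\lambda)-s(u)\|_\infty\le L_g\|x_\lambda-x_u\|\le L\|\lambda-u\|_1,\tag{1}$$
$$c(\lambda,u):=\langle s(\lambda)-s(u),\lambda-u\rangle=D(\lambda,u)+D(u,\lambda)\ge\mu\|x_\lambda-x_u\|^2.\tag{2}$$
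The quantity $c(\lambda,u)$ can be computed from exact feedback.

**Safety set.** Let $\mathcal S(u,\varrho)=\{\lambda\ge0:\|x_\lambda-x_u\|\le\varrho\}$. By (1), all its points are safe if $s(u)\ge L_g\varrho\mathbf 1$. The set is unknown, but with exact feedback it can be explored along segments.

> **Probe$(p,p',S)$.** Here $p,p'\ge0$ have $\ell_1$-norm at most $\Lambda$, and the budget $S\ge0$ is positive if $p\ne p'$.
>
> Let $i\ge0$ be the least integer with $4^{-i}L\|p'-p\|_1^2\le S$. Query $p$, and then $p_t=p+t(p'-p)$ for $t=2^{-i},2^{-i+1},\dots,1$.
>
> At the first $t$ with $c(p_t,p)>S$, stop, *fail*, and return $b=(s(p_t)-s(p))/\sqrt{c(p_t,p)}$. If there is no such $t$, *pass*.

**Lemma 4.** All queries of the probe lie in $\mathcal S(p,\sqrt{8\kappa S/\mu})$. If it passes, then $c(p',p)\le S$. If it fails, then $\langle b,p'-p\rangle^2>S$.

**Proof.** The first point $p_t$ has $\|p_t-p\|_p^2\le\mu S$. A later point is queried only if $c(p_{t/2},p)\le S$. In that case Lemma 3(b) gives $\|p_t-p\|_p^2=4\|p_{t/2}-p\|_p^2\le8MS$. Lemma 3(a) now gives the first claim. The second is the test at $t=1$. On failure, $\langle b,p'-p\rangle^2=c(p_t,p)/t^2>S$. $\blacksquare$

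## 4 Strongly-Convex Problem

The method works in stages. In stage $j$ the dual gap is at most $\Delta_j$, and every slack is kept at about $h_j$ or more, where $h_j$ is proportional to $\sqrt{\Delta_j}$. A descent step gives up a fraction of order $\gamma$ of this margin and removes a fraction $\gamma/\kappa$ of the gap. A repair step then restores the margin. By Lemma 3(c), the dual is curved along nonnegative combinations of nearly tight constraints, so the repair costs less than the descent gains.

Set
$$\gamma=\frac{2^{-20}}{\kappa^2\chi},\qquad\tau=\frac{\varepsilon}{3\Lambda},\qquad\Delta_j=4^{-j}\Delta_0,\qquad h_j^2=\frac{L\Delta_j}{2^{11}\kappa\chi},$$
and let $J\ge1$ be the least integer with $\Delta_J\le\tau^2/(2L)$. Note that $\tau\le\alpha/2$ and $h_j\le\alpha/4$.

Stage $j$ starts at a point $\lambda^j$ and works on
$$\Phi_j=\phi+r_j,\qquad r_j(\lambda)=-\tau\langle\mathbf 1,\lambda\rangle+\frac\tau J\sum_{i=0}^{j}\|\lambda-\lambda^i\|_1\qquad(-1\le j<J).$$
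Each $r_j$ is convex, nonincreasing in every coordinate, and $2\tau$-Lipschitz in $\ell_1$. The penalties confine later stages to smaller regions, as in the recursive regularization of Allen-Zhu (2018). Write $\mathrm{gap}_j(\lambda)=\Phi_j(\lambda)-\min_{\mathbb R^m_+}\Phi_j$.

> **Algorithm 1: Safe Multiplier Method**
>
> Set $u\leftarrow\lambda^0$. For $j=0,\dots,J-1$, put $\eta=\gamma h_j$ and $\xi=\eta^2/(2L)$, and repeat Steps 1 and 2 exactly $\lceil3\kappa/\gamma\rceil$ times.
>
> 1. *Descent.* Use an internal algorithm to find a $\xi$-minimizer $v$ of
> $$\psi(\lambda)=\gamma\big(\Phi_j(\lambda)-\Phi_j(u)\big)+(1-\gamma)D(\lambda,u).$$
> 2. *Repair.* Set $u\leftarrow v$ and obtain $\hat s$ with $\|\hat s-s(u)\|_\infty\le\eta$. While $\hat s_i<h_j+\eta$ for some $i$, add $\eta/L$ to one such coordinate of $u$ and measure again.
>
> At the end of stage $j$, set $\lambda^{j+1}=u$. Output $\lambda^J$.

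**Internal algorithms.** In Step 1 we minimize $\psi$ over
$$Z=\{\lambda\ge0:\|\lambda\|_1\le\Lambda,\ \|\lambda-u\|_1\le\rho\},\qquad\rho=\min\{2\Lambda,\ 6J\Delta_j/\tau\}.$$
For every $y\ge0$,
$$l_y(\lambda):=\psi(\lambda)-D(\lambda,y)=\langle s(y)-(1-\gamma)s(u),\lambda\rangle+\gamma r_j(\lambda)+\text{const}.\tag{3}$$
Thus queries at $y$ and $u$ reveal a convex minorant of $\psi$, up to a constant. Put
$$E=\gamma\Delta_j,\qquad T=\frac{L\rho^2}{E},\qquad\varrho=17\sqrt{\kappa E/\mu},\qquad\ell_m=2+\ln m.$$
Both internal algorithms need only the condition
$$u\in Z,\qquad D(\lambda,u)\le2(\psi(\lambda)+E)\quad\text{for all }\lambda\in Z.\tag{4}$$

**Lemma 5.** Let feedback be exact and let (4) hold. Algorithm 2 finds a $\xi$-minimizer of $\psi$ on $Z$. All its queries lie in $\mathcal S(u,\varrho)$, and their number is
$$O\Big(\frac E\xi\,\kappa^{3/2}\,\ell_m\,\min\{m,d,\lceil T^{1/3}\rceil\}\,\ln^2(2+T)\Big).$$

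Algorithm 2 and the proof are in Appendix B. Informally, in a suitably weighted norm only $\tilde O(N)$ directions have curvature above $L/N$. Once these are built into the metric, $N$ accelerated steps leave an error of about $(L/N)\rho^2/N^2$. This is the source of the exponent $1/3$.

**Lemma 6.** Let (4) hold and let $\delta'\in(0,1)$. With noisy feedback, there is an algorithm that, with probability at least $1-\delta'$, queries only in $\mathcal S(u,\varrho)$ and finds a $\xi$-minimizer of $\psi$ on $Z$. With $k=4\lceil\sqrt{3\ell_mT}\rceil E/\xi$, its number of queries is
$$O\Big(k+\frac{\sigma^2\rho^2\ell_m}{\xi^2}\ln\frac{4mk}{\delta'}\Big).$$

The proof is in Appendix C.

**Estimating the slack.** With exact feedback, each measurement in Step 2 is one query. Otherwise we average $\lceil2\sigma^2\eta^{-2}\ln(2m/\delta')\rceil$ answers, which is accurate enough with probability at least $1-\delta'$. For a target failure probability $\delta$ we take
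$$\delta'=\frac{\delta}{J\lceil3\kappa/\gamma\rceil(240\chi+2)}.$$

### 4.1 Safety

**Localization.** We first bound the region in which a stage operates.

**Lemma 7.** Suppose $\mathrm{gap}_{i-1}(\lambda^i)\le\Delta_i$ for $1\le i\le j$. Then $\mathrm{gap}_j(\lambda^j)\le\Delta_j$. The set $\mathcal C=\{\lambda\ge0:\mathrm{gap}_j(\lambda)\le2\Delta_j\}$ has $\ell_1$-diameter at most $\rho$, and every $\lambda\in\mathcal C$ satisfies
$$\|\lambda\|_1\le6\Delta_0/\alpha,\qquad\|x_\lambda-x_{\lambda^0}\|^2\le6\Delta_0/\mu.$$

**Safe transition.** Call $u$ *admissible* in stage $j$ if $s(u)\ge h_j\mathbf 1$ and $\mathrm{gap}_j(u)\le\Delta_j$.

**Lemma 8.** Under the hypothesis of Lemma 7, let $u$ be admissible. Then (4) holds. If the internal algorithm and the slack estimates succeed, all queries in Steps 1 and 2 are safe, and Step 2 makes at most $240\chi$ increments. The new point $u^+$ is admissible, with
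$$\mathrm{gap}_j(u^+)\le\Big(1-\frac\gamma\kappa\Big)\mathrm{gap}_j(u)+\frac\gamma\kappa\cdot\frac{\Delta_j}{8}.\tag{5}$$

Both lemmas are proved in Appendix A.

**Theorem 9.** Under Assumptions 1 and 2, with probability at least $1-\delta$, every query of Algorithm 1 is safe, $\lambda^J$ is admissible in stage $J-1$, and $\mathrm{gap}_{J-1}(\lambda^J)\le\Delta_J$. With exact feedback this holds surely.

**Proof.** We use induction on the stages. The point $\lambda^0$ is admissible by Lemma 7. Suppose the hypothesis of Lemma 7 holds and stage $j$ starts at an admissible point. By Lemma 8, all points of the stage are admissible, and
$$\mathrm{gap}_j(\lambda^{j+1})\le(e^{-3}+\tfrac18)\Delta_j\le\Delta_{j+1}.$$
Since $h_{j+1}<h_j$, Lemma 7 makes $\lambda^{j+1}$ admissible in the next stage. Until some internal call or estimate fails, there are at most $\delta/\delta'$ of them. A union bound completes the proof. $\blacksquare$

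### 4.2 Sample complexity

**Theorem 10.** Under Assumptions 1 and 2, on the event of Theorem 9, Algorithm 1 outputs an $\varepsilon$-solution. There is an absolute constant $C$ such that:

(i) with exact feedback, the algorithm is deterministic and its number of queries is at most
$$C\chi^C\,\min\Big\{m,\ d,\ \Big(\frac{\Delta_0}{\varepsilon}\Big)^{1/3}\Big\}\,\ln(2m)\,\ln^4\frac{2\Delta_0}{\varepsilon};$$

(ii) with noisy feedback, its number of queries is
$$\chi^C\cdot\tilde O\Big(\sqrt{\frac{\Delta_0}{\varepsilon}}+\frac{\sigma^2\Lambda^2}{\varepsilon^2}\Big).$$

**Proof.** Let $u=\lambda^J$ and $\theta=\tau/(L\Lambda)\le1$. Lemma 7 gives $\|u\|_1\le\Lambda$. By Lemma 3(a) and the Lipschitz bound on $r_{J-1}$,
$$-\Delta_J\le\Phi_{J-1}((1-\theta)u)-\Phi_{J-1}(u)\le-\theta\langle u,s(u)\rangle+\tfrac12L\theta^2\Lambda^2+2\tau\theta\Lambda.$$
Since $\Delta_J\le\tau^2/(2L)$, this gives $\langle u,s(u)\rangle\le3\tau\Lambda=\varepsilon$. Weak duality gives $f^*\ge f(x_u)-\langle u,s(u)\rangle$, so $u$ is an $\varepsilon$-solution.

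There are $J\lceil3\kappa/\gamma\rceil$ internal calls, and $J=O(\ln(2\chi\Delta_0/\varepsilon))$. In each call,
$$\frac E\xi=\frac{2^{12}\kappa\chi}{\gamma},\qquad\frac\rho E\le\frac{18J\Lambda}{\gamma\varepsilon},\qquad T\le2L\Lambda\,\frac\rho E=O\Big(\frac{J\chi\Delta_0}{\gamma\varepsilon}\Big).$$
Each repair makes at most $240\chi+1$ estimates. Minimality of $J$ gives $\eta^2\ge\gamma^2\tau^2/(2^{12}\kappa\chi)$, which bounds their batch size. Lemmas 5 and 6 now give (i) and (ii). $\blacksquare$

## 5 Lower Bounds

**Theorem 11.** Fix $\mu=M_f=1$, $L_g=3$, $\alpha=\frac12$, $\Delta_0=4$ and $\varepsilon\le\frac18$. Consider methods that must output an $\varepsilon$-solution on every instance with these constants.

(i) Let $M_g=\sigma=0$. Let $k\ge2$ be an integer with $6k\le m$, $2k+1\le d$ and $72k^3\varepsilon<1$. Every deterministic method, safe or not, makes at least $k-1$ queries on some instance.

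(ii) Let $M_g=0$, $m=d=1$, and let the noise be Gaussian with variance $\sigma^2$. Every method, safe or not, that succeeds with probability at least $3/4$ needs a budget of at least $\sigma^2/(4\varepsilon^2)$ queries.

(iii) Let $\sigma=0$, $m=d=1$ and $0<M_g\le1/\varepsilon$. Every safe deterministic method makes at least $M_g/16-1$ queries on some instance.

The proof is in Appendix D. In (i) and (ii) we have $\chi=144$, so these bounds match Theorem 10(i) and the noise term of Theorem 10(ii) up to logarithms. There is no conflict with the $\Omega(\varepsilon^{-1/2})$ bound of Ouyang and Xu (2021). That bound fixes the Euclidean norm of the optimal multiplier, whereas a slack margin controls its $\ell_1$-norm.

Part (iii) shows that a polynomial factor in $\chi$ is unavoidable for safe methods. Its hard constraints are smoothed maxima of two affine functions. Taking $M_g=1/\varepsilon$ shows that the factor $1/\varepsilon$ lost by merging the constraints under a single multiplier is inherent in that reduction.

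## Appendix A. Safety Proofs

### A.1 Proof of Lemma 7

Since $\tau\le\alpha/2$, for all $\lambda\ge0$,
$$\begin{aligned}\Phi_{-1}(\lambda)-\Phi_{-1}(\lambda^0)&=D(\lambda,\lambda^0)+\langle s(\lambda^0)-\tau\mathbf 1,\lambda-\lambda^0\rangle\\&\ge D(\lambda,\lambda^0)+\tfrac\alpha2\|\lambda\|_1-\Delta_0.\end{aligned}\tag{6}$$
Hence every $\Phi_i$ attains its minimum, and $\mathrm{gap}_{-1}(\lambda^0)\le\Delta_0$.

We have $\Phi_i\ge\Phi_{i-1}$, with equality at $\lambda^i$. For $0\le i\le j$ it follows that
$$\mathrm{gap}_i(\lambda^i)\le\Delta_i,\qquad\min\Phi_i\le\min\Phi_{i-1}+\Delta_i.$$
Also $\min\Phi_0\le\Phi_{-1}(\lambda^0)$. So each $\lambda\in\mathcal C$ satisfies
$$\Phi_{-1}(\lambda)\le\Phi_j(\lambda)\le\Phi_{-1}(\lambda^0)+\sum_{i=1}^j\Delta_i+2\Delta_j\le\Phi_{-1}(\lambda^0)+2\Delta_0.$$
By (6), $D(\lambda,\lambda^0)+\frac\alpha2\|\lambda\|_1\le3\Delta_0$. With Lemma 3(a), this gives both stated bounds and shows that the diameter of $\mathcal C$ is at most $2\Lambda$. Finally,
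$$\tfrac\tau J\|\lambda-\lambda^j\|_1=\Phi_j(\lambda)-\Phi_{j-1}(\lambda)\le\min\Phi_j+2\Delta_j-\min\Phi_{j-1}\le3\Delta_j,$$
so the diameter is also at most $6J\Delta_j/\tau$. $\blacksquare$

### A.2 Proof of Lemma 8

We drop the index $j$.

*The descent is safe.* We have $u\in\mathcal C\subseteq Z$ and $(1-\gamma)D(\lambda,u)\le\psi(\lambda)+\gamma\Delta$. This proves (4). Since
$$L_g\varrho=17\sqrt{\kappa L\gamma\Delta}=17\cdot2^{-9/2}h<h,$$
every point of $\mathcal S(u,\varrho)$ is safe.

Any $\lambda\ge0$ with $\psi(\lambda)\le0=\psi(u)$ has $\Phi(\lambda)\le\Phi(u)$, so it lies in $\mathcal C\subseteq Z$. Therefore $v$ is a $\xi$-minimizer of $\psi$ on all of $\mathbb R^m_+$.

*The descent reduces the gap.* Write
$$\psi=D(\cdot,u)+\gamma q,\qquad q(\lambda)=\langle s(u),\lambda-u\rangle+r(\lambda)-r(u).$$
Let $\lambda^\circ$ minimize $\Phi$, and put $D^\circ=D(\lambda^\circ,u)$. The function $q$ is convex, $q(u)=0$, and $q(\lambda^\circ)=-\mathrm{gap}(u)-D^\circ$. For $\theta=\gamma/\kappa$, Lemma 3(a,b) gives
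$$\psi(u+\theta(\lambda^\circ-u))\le\kappa\theta^2D^\circ-\gamma\theta(\mathrm{gap}(u)+D^\circ)=-\frac{\gamma^2}{\kappa}\mathrm{gap}(u).$$
As $\gamma(\Phi(v)-\Phi(u))\le\psi(v)$, we obtain
$$\mathrm{gap}(v)\le(1-\gamma/\kappa)\,\mathrm{gap}(u)+\xi/\gamma.\tag{7}$$
Since $\xi/\gamma\le\Delta$, it follows that $v\in\mathcal C$.

*The descent loses little slack.* Let $\mathbf e_i$ be a coordinate vector and $t=\eta/L$. By (3), Lemma 3(a) and monotonicity of $r$,
$$-\xi\le\psi(v+t\mathbf e_i)-\psi(v)\le t\big(s_i(v)-(1-\gamma)s_i(u)\big)+\xi.$$
Hence $s_i(v)\ge(1-\gamma)h-\eta=h-2\eta$.

*The repair is short.* A coordinate is raised only when its slack is below $h+2\eta$. Each increment therefore increases $\phi$ by at most $(h+3\eta)\eta/L$. Let $v+\nu$ be the point after $k$ increments, where $1\le k\le240\chi+1$, and put $n=\|\nu\|_1=k\eta/L$. Then
$$\langle s(v),\nu\rangle+D(v+\nu,v)\le(h+3\eta)n.$$
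This gives $D(v+\nu,v)\le5\eta n$ and $\langle s(v),\nu\rangle\le\alpha n/2$.

Moreover $n\le h/L\le\Delta_0/\alpha$, so $\|v+\nu\|_1\le\Lambda$. Lemma 3(b,c) and Lemma 7 now yield
$$\frac{\alpha^2n^2}{4}\le\frac{6\Delta_0}{\mu}\cdot2M\cdot5\eta n.$$
Thus $n\le240\chi\eta/L$, that is, $k\le240\chi$. The number of increments therefore never exceeds $240\chi$.

By (1), all slacks during the repair are at least $h-2\eta-240\chi\eta>0$. The stopping rule gives $s(u^+)\ge h\mathbf 1$.

*Net progress.* Since $r$ is nonincreasing, the repair increases $\Phi$ by at most $240\chi(h+3\eta)\eta/L$. Adding $\xi/\gamma$ gives at most $256\chi\gamma h^2/L=\gamma\Delta/(8\kappa)$. With (7) this proves (5), and so $u^+$ is admissible. $\blacksquare$

## Appendix B. Exact Feedback: Proof of Lemma 5

The algorithm builds on the accelerated scheme of Tseng (2008), with the damped momentum of Carmon et al. (2022). The principle that a rejected step should improve a model of the curvature is taken from Karmarkar et al. (2025). The running-maximum potential is inspired by the lookback strategies of Dawid et al. (2011). The determinant estimate follows information-gain arguments such as that of Vakili et al. (2021).

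In Appendices B and C we translate the dual coordinates so that $u=0$. Thus $\|\lambda\|_1\le\rho$ on $Z$, and Lemmas 3(b) and 4 apply to all points of $Z$. Let $z^*$ minimize $\psi$ on $Z$. By (4), $\psi^*=\psi(z^*)\in[-E,0]$.

### B.1 The regularizer

For $w>0$ and $t,z\in\mathbb R$ define
$$\omega_w(t,z)=\int_z^t\frac{t-y}{\max\{w,|y|\}}\,dy.$$
This is the Bregman divergence of a function with second derivative $1/\max\{w,|y|\}$.

**Lemma 12.**

(a) $\omega_w(t,z)\ge(t-z)^2/(2\max\{w,|t|,|z|\})$.

(b) $\omega_{\rho/m}(t,0)\le|t|(1+\ln m)$ for $|t|\le\rho$.

(c) The map $w\mapsto\omega_w(t,z)+\frac18(w-2|t|)_+$ is nonincreasing on $(0,|z|]$.

**Proof.** For (a), bound the denominator from above. For (b), bound $|t-y|$ by $|t|$ and integrate. For (c), let $I$ be the segment between $t$ and $z$. Then
$$\partial_w\omega_w(t,z)=-w^{-2}\int_{I\cap[-w,w]}|t-y|\,dy\le0.$$
If $2|t|\le w\le|z|$, the set $I\cap[-w,w]$ is an interval with endpoint $t$ and length at least $w/2$. The derivative is then at most $-1/8$. $\blacksquare$

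### B.2 The algorithm

Set
$$n=\min\{m,d,\lceil T^{1/3}\rceil\},\qquad K=\lceil3n\ln(2+T)\rceil,\qquad N=2000\,\kappa^{3/2}\ell_mK,\qquad a=\frac{N^2E}{2\rho\ell_m}.$$
For a matrix $B\succeq0$ and weights $w\in\mathbb R^m_{>0}$, put $\|v\|_B^2=v^\top Bv$ and
$$\|v\|_{B,w}^2=\|v\|_B^2+a\sum_i\frac{v_i^2}{w_i},\qquad V(\lambda,z)=\|\lambda-z\|_B^2+2a\sum_i\omega_{w_i}(\lambda_i,z_i).$$
The Bregman divergence $V$ always uses the current $B$ and $w$. We write $w\vee|z|$ for the coordinatewise maximum.

> **Algorithm 2: Accelerated descent with safe probes**
>
> Start with $A=2N^2$, $p=z=0$, $B=0$ and $w=(\rho/m)\mathbf 1$. While $A<4N^2E/\xi$, perform one round:
>
> 1. Put $\theta=N/(A+N)$ and $y=(1-\theta)p+\theta z$. Run Probe$(p,y,\|y-p\|_{B,w}^2)$. If it fails, go to Step 5.
> 2. Let $z(\beta)=\arg\min_Z\{\beta Nl_y+V(\cdot,z)\}$. Take $\beta=1$ if $V(z(1),z)\le N^2E/K$. Otherwise take $\beta\in(0,1)$ with $V(z(\beta),z)=N^2E/K$.
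> 3. Put $z'=z(\beta)$, $w'=w\vee|z'|$ and $y'=(1-\theta)p+\theta z'$. Run Probe$(y,y',\|y'-y\|_{B,w'}^2)$. If it fails, go to Step 5.
> 4. *Accepted round.* Set $p\leftarrow\frac{Ap+\beta Nz'}{A+\beta N}$, then $A\leftarrow A+\beta N$ and $z\leftarrow z'$. Go to Step 6.
> 5. *Failed round.* With the returned vector $b$, set $z\leftarrow\arg\min_Z\{\langle b,\cdot\rangle^2+V(\cdot,z)\}$, and then $B\leftarrow B+bb^\top$.
> 6. Set $w\leftarrow w\vee|z|$.
>
> Output $p$.

The choice of $\beta$ is possible because $z(\beta)$ is unique, depends continuously on $\beta$, and equals $z$ at $\beta=0$. All points stay in $Z$. At the start of each round,
$$|p|\le w,\qquad|z|\le w,\qquad\theta\le\frac1{2N},\qquad(A+N)\theta^2\le\frac12.$$

### B.3 A potential

Define the sum of three nonnegative terms
$$P=A(\psi(p)-\psi^*)+V(z^*,z)+\frac a4\sum_i(w_i-2|z_i^*|)_+.$$
By Lemma 12(b), initially $P\le2N^2E+2a\rho\ell_m=3N^2E$. By Lemma 12(c), Step 6 never increases $P$.

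*Accepted rounds.* The optimality of $z'$ and the bound $l_y\le\psi$ give
$$\beta Nl_y(z')+V(z',z)+V(z^*,z')\le\beta N\psi^*+V(z^*,z).\tag{8}$$
The new point $p^+$ satisfies $(A+\beta N)p^+=(1-\beta)Ap+\beta(A+N)y'$. Convexity of $l_y$ gives $(A+N)l_y(y')\le A\psi(p)+Nl_y(z')$. By convexity of $\psi$ and (3),
$$(A+\beta N)\psi(p^+)\le A\psi(p)+\beta Nl_y(z')+(A+N)D(y',y).$$
Together with (8), this shows that Step 4 changes $P$ by at most
$$-V(z',z)+(A+N)D(y',y).\tag{9}$$
The second probe passed, so Lemma 12(a) gives
$$D(y',y)\le\theta^2\|z'-z\|_{B,w'}^2\le\theta^2V(z',z).$$
Hence $P$ decreases by at least $V(z',z)/2$.

*Failed rounds.* The function minimized in Step 5 is nonnegative, and its Bregman divergence is the updated $V$. By optimality, the new value of $V(z^*,z)$ is at most the old value plus $\langle b,z^*\rangle^2$.

Summing over the rounds so far,
$$P+\frac12\sum_{\text{accepted}}V(z',z)\le3N^2E+\|z^*\|_B^2.\tag{10}$$

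### B.4 The queries stay in the safety set

Consider the run up to and including the $K$-th failed round, if there is one. We prove by induction on the rounds that all queries lie in $\mathcal S(u,\varrho)$.

Suppose this holds so far. Each returned vector $b$ comes from two queries $\lambda,\lambda'\in\mathcal S(u,\varrho)$. Put $\hat v=(x_{\lambda'}-x_\lambda)/\sqrt{c(\lambda,\lambda')}$. By (2), $\|\hat v\|\le\mu^{-1/2}$. Integrating the Jacobian along the segment between $x_\lambda$ and $x_{\lambda'}$ gives
$$b=G_u\hat v+e,\qquad\|b\|_\infty^2\le L,\qquad\|e\|_\infty\le\frac{M_g\varrho}{\sqrt\mu}\le\frac{34\kappa^{3/2}\sqrt E}{\rho}.\tag{11}$$
The last inequality uses $M_g\rho\le2M$.

If $\lambda\in Z$ and $\psi(\lambda)\le2E$, then $D(\lambda,u)\le6E$ by (4). Lemma 3(b) and (11) give
$$|\langle b,\lambda\rangle|\le\sqrt{12\kappa E}+34\kappa^{3/2}\sqrt E\le38\kappa^{3/2}\sqrt E.$$
Since $B$ has at most $K$ terms, such a point satisfies $\|\lambda\|_B^2\le N^2E$. This applies to $z^*$, so (10) yields $P\le4N^2E$. Therefore
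$$\psi(p)\le2E,\qquad\|z-z^*\|_B^2\le4N^2E,\qquad\|w\|_1\le2\rho+32\rho\ell_m\le33\rho\ell_m.\tag{12}$$

The first bound in (12) gives $\|p\|_B^2\le N^2E$ and $\|x_p-x_u\|^2\le12E/\mu$. Hence
$$\|z-p\|_{B,w}^2\le16N^2E+4a\|w\|_1\le82N^2E.$$
So the first probe of the next round has budget at most $21E$. By Lemma 4, its queries $\lambda$ satisfy
$$\|x_\lambda-x_u\|\le(\sqrt{12}+\sqrt{168\kappa})\sqrt{E/\mu}\le\varrho.$$
If this probe passes, (2) gives $\|x_y-x_p\|^2\le21E/\mu$. The second probe has budget at most $\theta^2N^2E/K\le E$, so its queries satisfy
$$\|x_\lambda-x_u\|\le(\sqrt{12}+\sqrt{21}+\sqrt{8\kappa})\sqrt{E/\mu}\le\varrho.$$
This completes the induction.

### B.5 Fewer than $K$ rounds fail

Suppose that $K$ rounds fail, returning $b_1,\dots,b_K$. Let $\bar w$ be the coordinatewise maximum of the weight vectors used in these failed probes.

*The weights have small total mass.* Each of these vectors is the current $w$ or a trial vector $w\vee|z'|$. If $|z_i'|>2w_i$, then $(z_i'-z_i)^2/w_i'\ge|z_i'|/4$. By Lemma 12(a) and the choice of $\beta$,
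$$\sum_{i:\,|z_i'|>2w_i}|z_i'|\le\frac4a\cdot\frac{N^2E}{K}=\frac{8\rho\ell_m}{K}.$$
Since $w$ only increases, (12) gives $\|\bar w\|_1\le66\rho\ell_m+8\rho\ell_m=74\rho\ell_m$. The matrix $W=\mathrm{diag}(\bar w/a)^{1/2}$ therefore satisfies
$$\|W\|_F^2\le\frac{148\rho^2\ell_m^2}{N^2E}\le\frac{\rho^2}{160^2\kappa^3K^2E}.\tag{13}$$

*Each failure doubles a determinant.* Let $B_k=\sum_{i\le k}b_ib_i^\top$. If the $k$-th failed probe had direction $v$, Lemma 4 gives
$$\langle b_k,v\rangle^2>v^\top(B_{k-1}+W^{-2})v,$$
because $\bar w$ dominates the weights it used. By Cauchy–Schwarz, $b_k^\top(B_{k-1}+W^{-2})^{-1}b_k>1$. The matrix determinant lemma then gives
$$\det(I+WB_KW)\ge2^K.\tag{14}$$

*The determinant is small.* Put $Q=WG_u/\sqrt\mu$. By (11) and (13),
$$\|Q\|_F^2\le\frac{T}{16K^2},\qquad\|Wb_k\|^2\le\frac{T}{16K^2},\qquad\|We_k\|\le\frac14.$$
Let $\Pi$ project onto the top $n$ left singular vectors of $Q$. If $n=\min\{m,d\}$, then $(I-\Pi)Q=0$. Otherwise $K\ge n\ge T^{1/3}$, and
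$$\|(I-\Pi)Q\|_{\rm op}^2\le\|Q\|_F^2/n\le\tfrac1{16}.$$
In both cases (11) gives $\|(I-\Pi)Wb_k\|\le\frac12$.

The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). We apply this to the ranges of $\Pi$ and $I-\Pi$, and use $\det(I+X)\le\exp(\operatorname{tr}X)$ on the second block:
$$\det(I+WB_KW)\le(1+T)^n\exp(K/4).$$
With (14), this gives $(\ln2-\frac14)K\le n\ln(1+T)$. Since $\ln2-\frac14>\frac13$, this contradicts the choice of $K$.

### B.6 Counting the queries

Fewer than $K$ rounds fail, so B.4 covers the whole run, and the right side of (10) never exceeds $4N^2E$.

An accepted round with $\beta<1$ contributes $N^2E/(2K)$ to the left side of (10), so there are at most $8K$ such rounds. An accepted round with $\beta=1$ adds $N$ to $A$, so there are at most $4NE/\xi$ of those. At termination, $\psi(p)-\psi^*\le4N^2E/A\le\xi$.

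Every probe uses weights of total mass at most $34\rho\ell_m$. By Cauchy–Schwarz, its direction $v$ and budget $S$ satisfy
$$L\|v\|_1^2\le\frac{34L\rho\ell_m}{a}S\le TS.$$
Each probe therefore makes $O(\ln(2+T))$ queries. Multiplying by the number of rounds proves Lemma 5. $\blacksquare$

## Appendix C. Noisy Feedback: Proof of Lemma 6

We use accelerated stochastic approximation (Lan, 2012) in the notation of Appendix B. Run Algorithm 2 with $N=\lceil\sqrt{3\ell_mT}\rceil$ and $a=N^2E/(2\rho\ell_m)$. Keep $B=0$, $w=(\rho/m)\mathbf 1$ and $\beta=1$ throughout. Omit the probes and accept every round. There are at most $k=4NE/\xi$ rounds.

In each round, estimate $s(y)-(1-\gamma)s(u)$ from $n_0$ fresh queries at each of $y$ and $u$, where
$$n_0=\max\Big\{1,\Big\lceil\frac{64\sigma^2\rho^2\ell_mk\iota}{N^2E^2}\Big\rceil\Big\},\qquad\iota=\ln\frac{4mk}{\delta'}.$$
The total of at most $2kn_0$ queries is as claimed. Given the past, the coordinates of the estimation error $\zeta$ are $\varsigma$-sub-Gaussian, where
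$$\varsigma^2=\frac{2\sigma^2}{n_0}\le\frac{N^2E^2}{32\rho^2\ell_mk\iota}.$$

By Lemma 12(a) and Cauchy–Schwarz,
$$V(z',z)\ge\frac{a}{3\rho}\|z'-z\|_1^2\ge\frac L2\|z'-z\|_1^2.$$
So Lemma 3(a) gives $(A+N)D(y',y)\le V(z',z)/2$. The error adds $N\langle\zeta,z^*-z'\rangle$ to the right side of (8), and hence to (9). By Young's inequality,
$$N\langle\zeta,z-z'\rangle\le\frac12V(z',z)+\frac{3\rho^2\ell_m}{E}\|\zeta\|_\infty^2.$$
After any number of rounds we therefore have
$$P\le3N^2E+N\sum\langle\zeta,z^*-z\rangle+\frac{3\rho^2\ell_m}{E}\sum\|\zeta\|_\infty^2.$$

Each term $\langle\zeta,z^*-z\rangle$ is conditionally $2\rho\varsigma$-sub-Gaussian, by convexity of the exponential. Apply the maximal Azuma–Hoeffding inequality and a union bound over coordinates and rounds. With probability at least $1-\delta'$, all partial sums of these terms are at most $2\rho\varsigma\sqrt{2k\iota}$, and $\|\zeta\|_\infty^2\le2\varsigma^2\iota$ in every round. On this event,
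$$P\le(3+\tfrac12+\tfrac3{16})N^2E\le4N^2E$$
throughout, so the output is a $\xi$-minimizer.

As in B.4, $\|x_p-x_u\|\le\sqrt{12E/\mu}$. Also $\|y-p\|_1\le\rho/N$, so Lemma 3(a) gives $\|x_y-x_p\|\le\sqrt{E/\mu}$. All queries therefore lie in $\mathcal S(u,\varrho)$. $\blacksquare$

## Appendix D. Lower Bounds: Proof of Theorem 11

### D.1 Part (i)

We adapt the resisting oracle of Nemirovski (1992). It suffices to take $m=6k$ and $d=2k+1$, since constraints can be duplicated and idle variables added.

*The instances.* Let $n=2k-1$ and $t=1/(3k)$. Let $U\in\mathbb R^{3k\times n}$ have orthonormal columns $U_1,\dots,U_n$. Define $H:\mathbb R^n\to\mathbb R^{n+1}$ by $(Hz)_j=z_j-z_{j+1}$ for $0\le j\le n$, with $z_0=z_{n+1}=0$. For $x=(x_0,x')\in\mathbb R\times\mathbb R^{n+1}$ put
$$f(x)=\tfrac12\|x\|^2,\qquad g_i^\pm(x)=1-x_0\mp(UH^\top x'-tU_1)_i,\qquad i=1,\dots,3k.$$
Each constraint is affine and $\sqrt5$-Lipschitz. For $\lambda=(\lambda^+,\lambda^-)$ and $y=\lambda^+-\lambda^-$,
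$$x_\lambda=(\|\lambda\|_1,\,HU^\top y),\qquad s^\pm(\lambda)=(\|\lambda\|_1-1)\mathbf 1\pm(UH^\top HU^\top y-tU_1).$$
The point $\lambda^0=\mathbf 1/(3k)$ has all slacks at least $\frac12$, and $\langle\lambda^0,s(\lambda^0)\rangle=2$.

Let $z_j^*=t(1-\frac j{2k})$ for $1\le j\le n$. Then $H^\top Hz^*=t\mathbf e_1$ and $\|Uz^*\|_1\le\sqrt{3k}\sqrt{2k}\,t\le1$. So some $\lambda^*\ge0$ has $\|\lambda^*\|_1=1$ and $y=Uz^*$. It satisfies $s(\lambda^*)=0$, and hence $x^*=(1,Hz^*)$ is optimal.

*The adversary.* Suppose a method makes at most $k-2$ queries. After padding, let $y_1,\dots,y_{k-2}$ correspond to its queries and $y_{k-1}$ to its output. Fix $U_1$ arbitrarily. For $j=1,\dots,n-1$, choose a unit vector $U_{j+1}$ orthogonal to $U_1,\dots,U_j$ and to $y_1,\dots,y_{\min\{j,k-1\}}$. These are fewer than $3k$ conditions.

The vector $U^\top y_j$ is supported on its first $j$ coordinates. Since $H^\top H$ is tridiagonal, the $j$-th answer depends only on $U_1,\dots,U_{j+1}$. The columns can therefore be chosen as the queries arrive.

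For the output $\lambda$, the vector $z=U^\top y_{k-1}$ vanishes at all indices $j\ge k$. If $x_\lambda$ is feasible, strong convexity gives
$$f(x_\lambda)-f^*\ge\tfrac12\|H(z-z^*)\|^2\ge\frac k2\Big(\frac t{2k}\Big)^2=\frac1{72k^3}>\varepsilon.\qquad\blacksquare$$

### D.2 Part (ii)

Take $f(x)=x^2/2$, $g(x)=a-x$ with $a\in\{1,1+2\varepsilon\}$, and $\lambda^0=2$. Then $x_\lambda=\lambda$, and every $\varepsilon$-solution lies in $[a,a+\varepsilon]$.

The two intervals are disjoint, so the two laws of the output have total variation distance at least $\frac12$. By Pinsker's inequality, their relative entropy is at least $\frac12$. Each query contributes $2\varepsilon^2/\sigma^2$, which gives the claim. $\blacksquare$

### D.3 Part (iii)

Take $f(x)=\frac12(x-1)^2$ and $\lambda^0=2$. For $b\in[0,\varepsilon]$ define $g_b$ by
$$g_b(0)=-8\varepsilon,\qquad g_b'(x)=1+M_g\min\{x_+,b\}.$$
These instances satisfy Assumptions 1 and 2 with the stated constants. Put $\pi(b)=(1-b)/(1+M_gb)$. This function decreases continuously from $\pi(0)=1$ to $\pi(\varepsilon)\le1-M_g\varepsilon/2$.

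For $\lambda\ge\pi(b)$ we have $x_\lambda\le b$, so $g_b$ and $g_\varepsilon$ give the same answer. For $\lambda<\pi(b)$, the response under $g_b$ satisfies $x_\lambda\ge\pi(b)-\lambda$. Hence every $\lambda<\pi(b)-8\varepsilon$ is unsafe for $g_b$.

Run the method on $g_\varepsilon$, and let $\underline\lambda$ be the minimum of $1$ and all queries so far. While $\underline\lambda\ge\pi(\varepsilon)$, the answers are consistent with the instance $g_b$ for which $\pi(b)=\underline\lambda$. Safety on that instance forces the next query, or the output, to be at least $\underline\lambda-8\varepsilon$.

The point $4\varepsilon$ is feasible for $g_\varepsilon$, and $f(\varepsilon)-f(4\varepsilon)>\varepsilon$. So the output must have $x_\lambda>\varepsilon$, that is, $\lambda<\pi(\varepsilon)$. Reaching this value takes more than $M_g/16$ steps, counting the output as one. $\blacksquare$
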